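\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{A Smooth Recursive Singular Control Problem Whose Optimal Controls Do
Not All Fit on One Separable Probability Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we show how far an existence theorem for recursive singular
control can go. Given $0<\tau<T$, we construct a monotone follower problem for
planar Brownian motion on $[0,T]$ with bounded, smooth, time-independent data
and a smooth value function. From each initial point $(t,x)$ with $t<\tau$
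there is a weak optimal control, unique in law. There is none in a filtration
generated by a Brownian motion of any dimension, or by any other process with
independent increments. Moreover, a set of such initial points has optimal
controls on one separable filtered probability space, with one driving
Brownian motion, if and only if it lies on countably many lines parallel to
the $x_1$-axis. Thus, on every such space and for every $t<\tau$, the infimum
is not attained for almost every $x$. If the running cost may depend on time,
the same holds with any prescribed Lipschitz aggregator.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sect:1}

The monotone follower problem goes back to Bather and Chernoff \cite{BC}. It
asks how to steer a Brownian motion by a nondecreasing process when each unit
of displacement has a fixed price. Wang \cite{W} replaced the expected cost by
the solution of a backward stochastic differential equation (BSDE), and Zhang
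\cite{Z} treated the general recursive system
\begin{equation}
\left\{
\begin{array}{l}
\dd X_s=b(s,X_s,v_s)\dd s+\sigma(s,X_s,v_s)\dd W_s+G\dd\xi_s,\\
\dd Y_s=-f(s,X_s,Y_s,Z_s,v_s)\dd s+Z_s\dd W_s-K\dd\xi_s,\\
X_t=x,\qquad Y_T=\Phi(X_T).
\end{array}
\right. \label{general}
\end{equation}
Here $Y_t$ is minimized over a regular control $v$ and a nondecreasing control
$\xi$. In \cite{Z}, one probability space with a Brownian filtration serves
all initial points, and the value function is studied through a
Hamilton-Jacobi-Bellman (H-J-B) inequality. The last remark of
\cite[Section 3]{Z} leaves open whether an optimal control exists, and
suggests compactness arguments or reflected diffusions as ways to obtain one.
The question matters within that paper, since its proof of the viscosity
supersolution property runs along an optimal control.

Three methods are commonly used to prove existence. For convex problems with
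an expected cost, one can minimize directly in the given filtration; see
Karatzas and Shreve \cite{KS1}. Under structural assumptions, one can reflect
the state at the boundary of the inaction region; see Soner and Shreve
\cite{SS}, and Dianetti and Ferrari \cite{DF}. Finally, compactness yields a
weak optimal control, on a space that is allowed to depend on the initial
point; see Haussmann and Suo \cite{HS}, Li and \v{Z}itkovi\'{c} \cite{LZ},
and, for recursive problems with regular controls, Buckdahn, Labed, Rainer and
Tamer \cite{BLRT}.

It is known that a weak optimal control need not be adapted to the driving
noise. Wang and Zhang \cite{WZ} give such examples for regular controls, and
Cox and Robinson \cite{CR} study an optimally controlled martingale whose
equation has no strong solution. Closer to singular control, Bass and Burdzy
\cite{BB} prove that obliquely reflected Brownian motion in a quadrant may
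have no strong solution. Results of this kind leave room for a better choice
of probability space. Indeed, the process in \cite{CR} generates a Brownian
filtration, as does the solution of Tsirelson's equation \cite{ES1}. Processes
with non-Brownian filtrations are also known, such as a Brownian motion with a
suitable path-dependent drift \cite{DFST} and Walsh's Brownian motion
\cite{T}.

We show that for (\ref{general}) no choice of a separable space helps. Take
two state variables, no regular control, $b=0$, $\sigma=G=I$ and $K=(1,1)$,
and fix $\tau\in(0,T)$. In Theorem \ref{main} we construct $f=f(x,y)$ and
$\Phi$, bounded together with all their derivatives, for which the value
function is smooth and each initial point $(t,x)$ with $t<\tau$ has a weak
optimal control, unique in law. For these initial points the following holds.

First, there is no optimal control in any filtration generated by a process
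with independent increments. Adding Brownian motions, Poisson noise or an
initial randomization does not help, nor does changing the Brownian motion
that drives the state.

Second, a set $E$ of initial points can be served by one separable filtered
space, with one driving Brownian motion, if and only if
$\{(t,x_2):(t,x)\in E\}$ is countable. So whichever separable space is fixed
in advance, the infimum is not attained for almost every initial state.

Third, on no probability space, separable or not, can optimal controls for all
initial states be chosen jointly measurable in $(x,\omega)$.

We know of no earlier singular control problem with these properties. Several
ingredients are borrowed. Choosing the value function first and reading off
the cost is the usual device of inverse optimal control. The Markov chain over
finite fields in Lemma \ref{chain} is a variant of the ``bricks'' of
Tsirelson, presented and developed by Ceillier and Leuridan \cite{CL}. The
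resampling argument is the one behind the cosiness criteria of \cite{T,ES2}.
The separability argument is akin to Doob's observation \cite{D} that a
continuum of independent, identically distributed, nonconstant variables
cannot be jointly measurable. Our task is to make optimality in a smooth
planar problem force such a chain, with distinct initial data kept apart by
it. The recursive structure is what allows time-independent data: the cost
level $Y$ serves as a clock.

Section \ref{sect:2} sets up the problem on a general filtered space. Section
\ref{sect:3} contains the construction and the main theorem. Section
\ref{sect:4} treats a prescribed aggregator, including the classical expected
cost. Two lemmas on the reflected process are proved in the Appendix.

\section{Formulation of the Problem}
\label{sect:2}

For $x\in\R^2$ we write $\bar x=x_1+x_2$ and $|x|=|x_1|+|x_2|$, and likewise
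for processes. The space $C_b^\infty$ consists of the smooth functions that
are bounded together with all their derivatives.

\begin{definition}[Basis]
A basis is a filtered probability space
$(\Omega,\F,\{\F_s\}_{s\le T},P)$ satisfying the usual conditions, together
with a two-dimensional $\{\F_s\}$-Brownian motion $W$. It is separable if
$\F_T$ is generated by countably many sets and the null sets. It is of product
type if $\{\F_s\}$ is the usual augmentation of the natural filtration of a
c\`adl\`ag process $L$ with values in $\R^d$, $1\le d\le\infty$, whose
increments over disjoint intervals are independent of one another and of
$L_0$.
\end{definition}

Every basis on a Polish space with its completed Borel $\sigma$-field is
separable. The basis used in \cite{Z} is of product type, with $L=W$. In
general $W$ need not be a component of $L$.

Fix a basis and $(t,x)\in[0,T]\times\R^2$. A control $\xi=(\xi^1,\xi^2)$ on
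$[t,T]$ is admissible if it is adapted and left-continuous, its components are
nondecreasing, $\xi_t=0$ and $\mathbb{E}|\xi_T|^2<\infty$. For Lipschitz
functions $f(t,x,y,z)$ and $\Phi(x)$, consider
\begin{equation}
\left\{
\begin{aligned}
X_s={}&x+W_s-W_t+\xi_s,\\
Y_s={}&\Phi(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r)\dd r+\bar\xi_T-\bar\xi_s\\
&-\int_s^TZ_r\dd W_r-(M_T-M_s),
\end{aligned}
\right. \label{system}
\end{equation}
where $M$ is a martingale orthogonal to $W$ with $M_t=0$. In any filtration
satisfying the usual conditions, a BSDE with a Lipschitz generator and square
integrable data has a unique square integrable solution $(Y,Z,M)$; see
\cite[Section 5]{EPQ} or \cite{KP}. Applied to $Y+\bar\xi$, this shows that
(\ref{system}) is well posed. In the filtration of $W$ we have $M=0$, and
(\ref{system}) is a case of (\ref{general}).

\begin{definition}[Optimal Control]
The value at $(t,x)$ on a given basis is the essential infimum of $Y_t$ over
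the admissible controls. A control is optimal if its cost $Y_t$ equals the
value almost surely.
\end{definition}

With $\partial_i=\partial/\partial x_i$, the H-J-B inequality reads
\begin{equation}
\min\left\{\partial_1u+1,\ \partial_2u+1,\
u_t+\tfrac12\Delta u+f(t,x,u,Du)\right\}=0,\quad u(T,\cdot)=\Phi. \label{hjb}
\end{equation}
We shall use the following form of \cite[Lemma 3.6.14]{KS2}.

\begin{lemma}[Skorokhod]
\label{skor}
Let $b,c$ be continuous real functions on $[r_0,r_1]$ and let
$z_{r_0}\ge c_{r_0}$. There is a unique continuous nondecreasing $k$ with
$k_{r_0}=0$ such that $z_s:=z_{r_0}+b_s-b_{r_0}+k_s\ge c_s$ and $k$ increases
only when $z_s=c_s$. Moreover,
\begin{equation}
z_s=\max\Big\{z_{r_0}+b_s-b_{r_0},\ \max_{r_0\le r\le s}(c_r+b_s-b_r)\Big\}.
\label{sk}
\end{equation}
\end{lemma}

\section{Existence and Nonexistence of Optimal Controls}
\label{sect:3}

We first show that smooth data can force the state to reflect on a given
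moving barrier, horizontally and vertically in turn. We then choose a barrier
for which the successive reflections run a Markov chain.

Fix $0<\tau<T$ and times $T=t_0>t_1>t_2>\cdots$ decreasing to $\tau$. Put
$I_k=[t_{k+1},t_k]$, so that time moves from large $k$ to small $k$. Let
$(i_k,j_k)=(1,2)$ for odd $k$ and $(i_k,j_k)=(2,1)$ for even $k$. Direction
$i$ will be used on the closed set $\mathcal T_i$, where
\[
\mathcal T_1=[0,\tau]\cup\bigcup_{k\text{ odd}}I_k,\qquad
\mathcal T_2=\{\tau\}\cup\bigcup_{k\text{ even}}I_k .
\]
A \emph{barrier} is a bounded continuous function $a$ on $[0,T]\times\R^2$
with the following properties.

\begin{description}
\item[(B1)] $a(t,x)=-(\tau-t)^{1/4}$ for $t\le\tau$. For $t\in I_k$, $a(t,x)$
does not depend on $x_{i_k}$.

\item[(B2)] $\sup_x|a(t,x)|\to0$ as $t$ tends to any point of
$\mathcal T_1\cap\mathcal T_2=\{\tau,t_1,t_2,\dots\}$.
\end{description}

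Given a barrier, set $R=1+\sup|a|$ and
\[
\mathcal A_i=\{(t,x):t\in\mathcal T_i,\ -R\le\bar x\le a(t,x)\},\qquad
\mathcal O=\{(t,x):-R<\bar x<a(t,x)\}.
\]

\begin{lemma}
\label{data}
For every barrier there are $u,g\in C_b^\infty([0,T]\times\R^2)$ such that
\begin{equation}
\partial_iu+1\ge0,\quad\{\partial_iu+1=0\}=\mathcal A_i\quad(i=1,2),\qquad
g\ge0,\quad\{g>0\}=\mathcal O. \label{zeros}
\end{equation}
They can be chosen so that, for some $f=f(x,y)$ in $C_b^\infty(\R^2\times\R)$
and some $\Phi\in C_b^\infty(\R^2)$,
\begin{equation}
u_t+\tfrac12\Delta u+f(t,x,u,Du)=g,\qquad u(T,\cdot)=\Phi. \label{identity}
\end{equation}
\end{lemma}

\paragraph{Proof}
Let $\mathcal K$ be the set of $\psi\in C_b^\infty(\R\times\R^2)$ such that,
for $l=1,2$, $\partial_l\psi\ge0$ everywhere and $\partial_l\psi=0$ on
$\mathcal A_l$. Let $\{i,j\}=\{1,2\}$ and let
$(t^*,x^*)\in([0,T]\times\R^2)\setminus\mathcal A_i$. We claim that
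$\partial_i\psi(t^*,x^*)>0$ for some $\psi\in\mathcal K$. Below, $\chi$,
$\gamma$ and $\beta'$ are nonnegative smooth bump functions with small
supports, $\beta$ is a primitive of $\beta'$, and $\chi$ is centered at $t^*$.

If $t^*\notin\mathcal T_i$, take $\psi=\chi(t)\arctan x_i$ with $\chi=0$ on
$\mathcal T_i$.

If $t^*\in\mathcal T_1\cap\mathcal T_2$, then $\bar x^*\notin[-R,0]$. Take
$\psi=\chi(t)\beta(\bar x)$ with $\beta'$ centered at $\bar x^*$. By (B2),
$\chi(t)\beta'(\bar x)$ vanishes on $\mathcal A_1\cup\mathcal A_2$ if the
supports are small enough.

If $t^*\in\mathcal T_i\setminus\mathcal T_j$, take
\[
\psi=\chi(t)\big[\beta(x_i)\gamma(x_j)+C\arctan x_j\big],
\]
with $\beta'$ centered at $x_i^*$ and $\gamma$ centered at $x^*_j$. For small
supports, $\chi=0$ on $\mathcal T_j$ and $\partial_i\psi=0$ on the closed set
$\mathcal A_i$. For large $C$, $\partial_j\psi\ge0$. This proves the claim.

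By the Lindel\"of property there is a sequence $(\psi_n)_{n\ge1}$ in
$\mathcal K$ such that, for each $i$, the sets $\{\partial_i\psi_n>0\}$ cover
$([0,T]\times\R^2)\setminus\mathcal A_i$. After rescaling,
$\|\psi_n\|_{C^n}\le2^{-n-1}$. Choose $\beta_0\in C_b^\infty(\R)$ with
$\beta_0'\ge-1$ everywhere and $\beta_0'=-1$ on $[-R,R]$, and put
\[
u(t,x)=t+\beta_0(\bar x)+\sum_{n\ge1}\psi_n(t,x),\qquad(t,x)\in\R\times\R^2 .
\]
Since $\mathcal O$ is relatively open, a rapidly convergent sum of bump
functions gives a nonnegative $g\in C_b^\infty(\R\times\R^2)$ whose positivity
set in $[0,T]\times\R^2$ is $\mathcal O$. Then (\ref{zeros}) holds.

Finally, $u_t\ge1/2$ and all derivatives of $u$ of positive order are bounded.
So the equation $u(H(x,y),x)=y$ defines a smooth function $H$ on
$\R^2\times\R$, all of whose derivatives of positive order are bounded. Set
\[
f(x,y)=\big(g-u_t-\tfrac12\Delta u\big)(H(x,y),x),\qquad\Phi=u(T,\cdot).
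\]
These functions belong to $C_b^\infty$ and satisfy (\ref{identity}).
\hfill$\Box$

\medskip
For an initial point $(t,x)$, let
$\varsigma=\inf\{s\ge t:\bar x+\bar W_s-\bar W_t\ge-R\}\wedge T$.

\begin{definition}[Reflecting Control]
An adapted, left-continuous, nondecreasing $\xi$ is reflecting if the
following holds almost surely.

\noindent(1) $\xi=0$ on $[t,\varsigma]$. If $\varsigma<T$, then $\xi$ jumps at
$\varsigma$ by $(a(\varsigma,X_\varsigma)-\bar X_\varsigma)^+$ in one
direction $i$ with $\varsigma\in\mathcal T_i$.

\noindent(2) On $(\varsigma,T]$, $\xi$ is continuous and
$\bar X_s\ge a(s,X_s)$, and $\xi^i$ increases only at times
$s\in\mathcal T_i$ with $\bar X_s=a(s,X_s)$.
\end{definition}

Formula (\ref{sk}), applied to $\bar X$, shows that a reflecting control is
square integrable, hence admissible. On $I_k\cap(\varsigma,T]$, the coordinate
$X^{j_k}$ has the increments of $W^{j_k}$, and $X^{i_k}$ is given by
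(\ref{sk}) with
\begin{equation}
b=W^{i_k},\qquad c_r=a(r,X_r)-X_r^{j_k}. \label{stage}
\end{equation}
By (B1), $c$ does not involve $X^{i_k}$. The same description holds before
$\tau$, with the first coordinate reflected. Thus a reflecting control can be
constructed path by path up to time $\tau$, and also from any time later than
$\tau$. The only difficulty is to leave $\tau$.

\begin{theorem}[Verification Theorem]
\label{verif}
Let $u,g$ be as in Lemma \ref{data}, and let $f,\Phi$ be any Lipschitz
functions satisfying (\ref{identity}). Then $u$ is a classical solution of
(\ref{hjb}), and it is the value function on every basis. If $t<\tau$, a
control is optimal if and only if it is reflecting.
\end{theorem}

\paragraph{Proof}
Since $\mathcal O\subset\mathcal A_1\cup\mathcal A_2$, (\ref{hjb}) follows
from (\ref{zeros}) and (\ref{identity}). Put $w(t,x)=u(t,x)+\bar x$. For an
admissible $\xi$ with continuous part $\xi^c$, define the nondecreasing
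process
\[
A_s=\int_t^sg(r,X_r)\dd r+\int_t^sDw(r,X_r)\dd\xi^c_r
+\sum_{t\le r<s}\big[w(r,X_{r+})-w(r,X_r)\big].
\]
It\^o's formula and (\ref{identity}) give, with $u$ and $Du$ evaluated at
$(r,X_r)$,
\begin{align*}
u(s,X_s)={}&\Phi(X_T)+\int_s^Tf(r,X_r,u,Du)\dd r+\bar\xi_T-\bar\xi_s\\
&-\int_s^TDu\,\dd W_r-(A_T-A_s).
\end{align*}
In particular $A_T\in L^2$. Subtract this from (\ref{system}). The difference
of the generators is $\alpha_r(Y_r-u)+\beta_r\cdot(Z_r-Du)$, where
$\alpha,\beta$ are progressive and bounded in terms of the Lipschitz constant
of $f$. Let $\dd\Gamma_s=\Gamma_s(\alpha_s\dd s+\beta_s\dd W_s)$ with
$\Gamma_t=1$. As $M$ is orthogonal to $W$, the process
$\Gamma_s(Y_s-u(s,X_s))+\int_{[t,s)}\Gamma\,\dd A$ is a local martingale. Its
supremum is integrable, so
\begin{equation}
Y_t-u(t,x)=\mathbb{E}\Big[\int_{[t,T)}\Gamma_r\dd A_r\,\Big|\,\F_t\Big]\ge0.
\label{gap}
\end{equation}
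Equality holds a.s.\ if and only if $A_T=0$ a.s.

By (\ref{zeros}), a reflecting control has $A_T=0$. For $t>\tau$ one exists,
so the value is $u(t,x)$. For $t\le\tau$, let $\xi^{(n)}$ follow the
reflecting rule before $\tau$, stay constant on $[\tau,t_n]$, and restart the
rule from $(t_n,X_{t_n})$. This control is adapted to $W$ and has
$A_T\le(t_n-\tau)\sup g$. By (\ref{gap}), the value is again $u(t,x)$.

It remains to show that $A_T=0$ makes $\xi$ reflecting when $t<\tau$. If
$A_T=0$, then $\dd\xi^{i,c}$ is carried by $\{s:(s,X_s)\in\mathcal A_i\}$.
Also $w(s,\cdot)$ is constant along each jump, so a jump whose $i$th component
is positive starts and ends in $\mathcal A_i$. Finally, by one-sided
continuity, $(s,X_s)\notin\mathcal O$ for every $s>t$.

The first two facts give $\xi=0$ on $[t,\varsigma]$. Suppose $\varsigma<T$.
Almost surely, $\bar x+\bar W_s-\bar W_t>-R$ at times $s>\varsigma$
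arbitrarily close to $\varsigma$. At these times $\bar X_s>-R$, hence
$\bar X_s\ge a(s,X_s)$. Therefore
$\bar X_{\varsigma+}\ge a(\varsigma,X_{\varsigma+})\ge1-R$. The process
$\bar X$ has no downward jumps and cannot take the value $\frac12-R$ after
time $t$. It follows that $\bar X_s>-R$, and hence $\bar X_s\ge a(s,X_s)$, on
$(\varsigma,T]$.

By (B1) and (B2), a jump $h$ of the kind described above increases
$\bar X-a$ by $\bar h$, and it ends at a point where $\bar X\le a$. So there
is no jump after $\varsigma$, and the jump at $\varsigma$ has the required
size. It uses one direction only, because
$\varsigma\notin\mathcal T_1\cap\mathcal T_2$ a.s. Hence $\xi$ is reflecting.
\hfill$\Box$

\medskip
We next describe the chain. For $k\ge0$ let $q_k=2^{2^{k+2}}$ and
$\rho_k=1/q_k$, so that $q_{k+1}=q_k^2$ and $\rho_k=q_k\rho_{k+1}$. Let
$\mathbb F_k$ be the field with $q_k$ elements. For $k\ge1$ put
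\[
\lambda_k=\frac{\rho_k}{q_k^2q_{k-1}},\qquad\Lambda_k=\lambda_k\mathbb Z,
\qquad\mathbb V_k=\mathbb F_k\times\mathbb F_{k-1}.
\]
Fix a bijection from $\Lambda_k/\rho_k\mathbb Z$ onto
$\mathbb F_k\times\mathbb F_k\times\mathbb F_{k-1}$. The image of
$\theta\in\Lambda_k$ is its \emph{label}, and $\lfloor\theta/\rho_k\rfloor$ is
its \emph{block}. Together they determine $\theta$.

The set $(\mathbb Z/q_k\mathbb Z)\times\mathbb F_{k+1}^2$ has $q_k^5$
elements. Fix a bijection $\pi_k$ from it onto the polynomials over
$\mathbb F_k$ of degree at most $5$ with zero constant term. If
$\theta\in\Lambda_{k+1}$ has block $m$ and label $(l_1,l_2,l_3)$, put
\[
p_\theta=\pi_k(m\bmod q_k,\,l_1,l_2)+l_3 .
\]
For $v=(\alpha,\beta)\in\mathbb V_k$, let $F_k(\theta,v)$ be the point of
$\Lambda_k$ with
\[
\text{block }\ 2-\lfloor\theta/\rho_k\rfloor\qquad\text{and label }\
(\alpha,\,p_\theta(\alpha),\,\beta).
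\]
Then
\begin{equation}
2\rho_k\le\theta+F_k(\theta,v)<4\rho_k. \label{displ}
\end{equation}

\begin{lemma}
\label{chain}
Let $V_k$ and $V_{k+1}$ be independent and uniform on $\mathbb V_k$ and
$\mathbb V_{k+1}$.

\noindent(a) The map $F_k(\theta,\cdot)$ is injective.

\noindent(b) If $\theta\ne\theta'$, then
$P\big(F_k(\theta,V_k)\in F_k(\theta',\mathbb V_k)\big)\le5\rho_k$.

\noindent(c) For each $\theta\in\Lambda_{k+2}$, the label of
$F_k(F_{k+1}(\theta,V_{k+1}),V_k)$ is uniformly distributed.
\end{lemma}

\paragraph{Proof}
Part (a) is read off the label. For (b), if
$\lfloor\theta/\rho_k\rfloor\ne\lfloor\theta'/\rho_k\rfloor$, the two ranges
lie in different blocks. Otherwise the blocks of $\theta$ and $\theta'$ have
the same quotient on division by $q_k$. Their remainders or the labels must
then differ, so $p_\theta\ne p_{\theta'}$. These polynomials agree at no more
than $5$ of the $q_k$ values of $\alpha$.

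For (c), write $V_{k+1}=(\alpha',\beta')$ and $V_k=(\alpha,\beta)$. The block
of $F_{k+1}(\theta,V_{k+1})$ is deterministic. Its polynomial is therefore
$\beta'$ plus a polynomial depending only on $\alpha'$. Given
$(\alpha',\alpha,\beta)$, the value of this polynomial at $\alpha$ is uniform.
\hfill$\Box$

\medskip
We now specify the times and the barrier. For an interval $I$ write
$\operatorname{osc}I=\max_{r,s\in I}|W_r-W_s|$, and put
$\omega_k=\operatorname{osc}[\tau,t_k]$. Choose $t_k$ so close to $\tau$ that
\begin{equation}
P(\omega_k\ge\lambda_{k+1}/8)\le\rho_k,\qquad k\ge1. \label{choice1}
\end{equation}
Let $N_k=W^{j_k}_{t_k}-W^{j_k}_{t_{k+1}}$. Cutting $\R$ at quantiles of $N_k$
gives a step function $v_k:\R\to\mathbb V_k$ such that $V_k:=v_k(N_k)$ is
uniform. Let $[z]_k$ be the point of $\Lambda_k$ nearest to $z$, with ties
rounded up, and define
\[
\varphi_k(z)=F_k\big([z]_{k+1},\,v_k(z-[z]_{k+1})\big),\qquad z\in\R.
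\]
This function is locally constant outside a set $D_k$ that is a finite union
of translates of $\Lambda_{k+1}$. Since $N_k$ modulo $\lambda_{k+1}$ has a
bounded density, we can choose a decreasing sequence
$\eta_k\in(0,\lambda_{k+1}/8)$ with
\begin{equation}
\sup_{z\in\R}P\big(\operatorname{dist}(z+N_k,D_k)\le2\eta_k\big)\le\rho_k.
\label{choice2}
\end{equation}
By (\ref{displ}) and linear interpolation, there is a continuous
$h_k:\R\to[\rho_k,5\rho_k]$ such that
\[
h_k(z)=z+\varphi_k(z)\quad\text{whenever }
\operatorname{dist}(z,D_k)\ge\eta_k .
\]
Choose $\delta_k>0$ so small that $I_k':=[t_k-2\delta_k,t_k]$ lies in
$(t_{k+1},t_k]$ and
\begin{equation}
P(\operatorname{osc}I'_k\ge\eta_k)\le\rho_k. \label{choice3}
\end{equation}
Put $\kappa_k(s)=5\rho_k|s-t_k+\delta_k|/\delta_k$ and
\begin{equation}
a(s,x)=
\begin{cases}
-(\tau-s)^{1/4},&s\le\tau,\\
\big(h_k(x_{j_k})-\kappa_k(s)\big)^+,&s\in I_k,\ k\ge1,\\
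0,&s\in I_0 .
\end{cases}
\label{barrier}
\end{equation}
On $I_k$, $k\ge1$, we have $0\le a\le(5\rho_k-\kappa_k(s))^+$, and this bound
vanishes outside the interior of $I_k'$. So $a$ is a barrier. It is fixed from
now on.

For a reflecting control from $(t,x)$ with $t<\tau$, and for $k\ge1$, define
\begin{gather*}
\Omega_0=\{\bar X_\tau=0\},\qquad\zeta_k=X^{i_k}_{t_k},\qquad
\Theta_k=[\zeta_k]_k,\\
m_k=\max_{r\in I'_k}\big(W^{i_k}_{t_k}-W^{i_k}_r-\kappa_k(r)\big).
\end{gather*}
The second coordinate is not controlled before $\tau$, and $X$ is a.s.\
continuous at $\tau$. Hence
\begin{equation}
\lim_{l\to\infty}\Theta_{2l}=X^2_\tau=x_2+W^2_\tau-W^2_t\quad\text{a.s.}
\label{limit}
\end{equation}
On $\Omega_0$ we have $\varsigma<\tau$, and (\ref{sk}) applied to $\bar X$
gives
$\bar\xi_s-\bar\xi_\tau\le\sup_{[\tau,s]\times\R^2}a+\omega_k$ for
$s\in[\tau,t_k]$. Consequently, on $\Omega_0$,
\begin{equation}
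|X_s-X_\tau|\le
\begin{cases}
5\rho_k+2\omega_k,&\tau\le s\le t_k,\\
5\rho_{k+1}+2\omega_k,&\tau\le s\le t_k-2\delta_k .
\end{cases}
\label{apriori}
\end{equation}

The next two lemmas are proved in the Appendix. In Lemmas \ref{step} and
\ref{sep}, the filtration $\{\mathscr G_s\}$ need not be right-continuous.

\begin{lemma}
\label{step}
Let $\xi$ be a reflecting control from $(t,x)$, $t<\tau$, adapted to a
filtration $\{\mathscr G_s\}$ for which $W$ is a Brownian motion. Then
$P(\Omega_0)>0$. For every $k\ge1$, on $\Omega_0$,
\[
P\big(\Theta_k=F_k(\Theta_{k+1},V_k),\ \zeta_k=\Theta_k+m_k
\,\big|\,\mathscr G_\tau\big)\ge1-4\rho_k .
\]
\end{lemma}

\begin{lemma}
\label{exist}
Let $\mathcal C\subset[0,\tau)\times\R$ be countable. There is a separable
basis that carries a reflecting control from every $(t,x)$ with
$(t,x_2)\in\mathcal C$.
\end{lemma}

The following lemma is the source of all our negative results. Two reflected
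processes whose lattice positions differ at one stage, however early, are
likely to differ at the fixed time $t_1$.

\begin{lemma}
\label{sep}
Let $W$ and $W'$ be Brownian motions, possibly equal, for one filtration
$\{\mathscr G_s\}$. Let $\xi$ and $\xi'$ be adapted reflecting controls for
$W$ and $W'$, from initial points with times smaller than $\tau$. Put
$B=\Omega_0\cap\Omega_0'$. Then, for every $l\ge1$,
\[
P\big(B\cap\{\Theta_1=\Theta_1'\}\big)\le
P\big(B\cap\{\Theta_l=\Theta_l'\}\big)+\tfrac12P(B).
\]
\end{lemma}

\paragraph{Proof}
Suppose that $\Theta_{k+1}\ne\Theta'_{k+1}$ and $\Theta_k=\Theta'_k$. Then
either one of the two processes violates the recursion of Lemma \ref{step} at
stage $k$, or
\[
F_k(\Theta_{k+1},V_k)\in F_k(\Theta'_{k+1},\mathbb V_k).
\]
The variable $V_k$ is independent of $\mathscr G_{t_{k+1}}$, with respect to
which $B$, $\Theta_{k+1}$ and $\Theta'_{k+1}$ are measurable. Lemmas
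\ref{chain}(b) and \ref{step} give
\[
P\big(B\cap\{\Theta_{k+1}\ne\Theta'_{k+1},\ \Theta_k=\Theta'_k\}\big)
\le(4+4+5)\rho_kP(B).
\]
Sum over $1\le k<l$ and use $13\sum_{k\ge1}\rho_k\le13/128$. \hfill$\Box$

\medskip
We can now prove the main result.

\begin{theorem}
\label{main}
Let $0<\tau<T$. There are $f=f(x,y)\in C_b^\infty(\R^2\times\R)$ and
$\Phi\in C_b^\infty(\R^2)$ for which problem (\ref{system}) has the following
properties.

\noindent(i) The value function is the same on every basis. It belongs to
$C_b^\infty([0,T]\times\R^2)$ and solves (\ref{hjb}).

\noindent(ii) For each $(t,x)\in[0,\tau)\times\R^2$, some separable basis
carries an optimal control. It has at most one jump, and the law of
$(W_s-W_t,\xi_s)_{t\le s\le T}$ is the same for all optimal controls on all
bases.

\noindent(iii) On a basis of product type, no point of $[0,\tau)\times\R^2$
has an optimal control.

\noindent(iv) Let $E\subset[0,\tau)\times\R^2$ and
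$E^*=\{(t,x_2):(t,x)\in E\}$. There is a separable basis on which every point
of $E$ has an optimal control if and only if $E^*$ is countable.

\noindent(v) If $E^*$ is uncountable, no basis carries optimal controls
$(\xi^{t,x})_{(t,x)\in E}$ such that $(t,x,\omega)\mapsto\xi_s^{t,x}(\omega)$
is $\mathscr B(E)\otimes\F$-measurable for each $s\in[\tau,T]$.
\end{theorem}

\paragraph{Proof}
Take the data given by Lemma \ref{data} for the barrier (\ref{barrier}).
Theorem \ref{verif} gives (i) and identifies optimal controls with reflecting
ones. Lemma \ref{exist} then gives existence in (ii) and the ``if'' part of
(iv). A reflecting control has at most one jump by definition.

\emph{Step 1: the ``only if'' part of (iv), and (v).}
To a reflecting control attach the random variable $\Xi$ that equals
$\Theta_1$ on $\Omega_0$ and $\infty$ elsewhere. It takes values in the
countable set $\Lambda_1\cup\{\infty\}$.

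Consider two reflecting controls on the same basis, with
$(t,x_2)\ne(t',x_2')$. By (\ref{limit}), $X_\tau^2\ne X_\tau'^{\,2}$ a.s., so
$P(\Theta_{2l}=\Theta'_{2l})\to0$. Lemma \ref{sep} yields
\begin{equation}
P(\Xi\ne\Xi')\ge P(\Omega_0\setminus\Omega_0')
+\tfrac12P(\Omega_0\cap\Omega_0')\ge\tfrac12P(\Omega_0)>0. \label{apart}
\end{equation}
Suppose that $E^*$ is uncountable and that every point of $E$ has an optimal
control. Choose one point of $E$ over each point of $E^*$. For some $p>0$,
uncountably many of them satisfy $P(\Omega_0)\ge p$. By (\ref{apart}), their
variables $\Xi$ are at mutual distance at least $p/2$ in the metric
$P(\Xi\ne\Xi')$. But the $\Lambda_1\cup\{\infty\}$-valued variables that are
measurable for a countably generated $\sigma$-field form a separable space in
this metric. So no such $\sigma$-field, even after completion, makes all the
$\Xi$ measurable. This proves (iv).

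A $\mathscr B(E)\otimes\F$-measurable map with values in $\R^2$ is
$\mathscr B(E)\otimes\F'$-measurable for some countably generated
$\F'\subset\F$. Each $\Xi$ is a function of $W$, $\xi^{t,x}_\tau$ and
$\xi^{t,x}_{t_1}$, so (v) follows as well.

\emph{Step 2: proof of (iii).}
Suppose that a reflecting control from $(t,x)$, $t<\tau$, exists on a basis
generated by $L$. Being left-continuous, $W$ and $\xi$ are adapted to the
completed natural filtration of $L$. Write $(W,\xi)=\Psi(L)$ with $\Psi$
measurable. On a product extension, let $\tilde L$ be an independent copy of
$L$. For $l\ge1$ set
\[
L'_s=L_s-(L_{s\wedge t_l}-L_{s\wedge\tau})
+(\tilde L_{s\wedge t_l}-\tilde L_{s\wedge\tau}),\qquad(W',\xi')=\Psi(L').
\]
Then $L'$ has the law of $L$. So $\xi'$ is reflecting for $W'$, and
$\Omega_0'=\Omega_0$ a.s., because $L'=L$ on $[0,\tau]$.

Let $\{\mathscr G_s\}$ be the completed natural filtration of $(L,L')$. It is
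obtained from the filtration of $L$ by adding the increments of $\tilde L$ on
$(\tau,t_l]$ as they occur, and these are independent of $L$. Hence $W$ is a
$\{\mathscr G_s\}$-Brownian motion. By symmetry, so is $W'$.

Given $\mathscr G_\tau$, the variables $\Theta_l$ and $\Theta_l'$ are
independent. By Lemmas \ref{chain}(a) and \ref{step}, on $\Omega_0$ each value
of $\Theta_l$ has conditional probability at most
$4\rho_l+1/(q_lq_{l-1})\le5\rho_l$. Lemma \ref{sep} gives
\begin{equation}
P\big(\Omega_0\cap\{\Theta_1=\Theta_1'\}\big)\le
\big(5\rho_l+\tfrac12\big)P(\Omega_0). \label{contra}
\end{equation}
On the other hand, the $\sigma$-fields
\[
\mathscr H_l=\sigma(L_s:s\le\tau)\vee\sigma(L_s-L_{t_l}:s\ge t_l)
\]
increase with $l$. They generate $\sigma(L)$, because $L$ is right-continuous
at $\tau$. So there are $\mathscr H_l$-measurable variables $\hat\Theta^{(l)}$
with $P(\Theta_1\ne\hat\Theta^{(l)})\to0$. Replacing $L$ by $L'$ leaves
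$\hat\Theta^{(l)}$ unchanged. Thus
$P(\Theta_1\ne\Theta_1')\le2P(\Theta_1\ne\hat\Theta^{(l)})\to0$. Since
$P(\Omega_0)>0$, this contradicts (\ref{contra}).

\emph{Step 3: uniqueness in law.}
Fix $(t,x)$ with $t<\tau$. Call a function or a law \emph{universal} if it
depends neither on the basis nor on the reflecting control. The path of $X$ on
$[t,\tau]$, and hence the indicator of $\Omega_0$, is a universal function of
the increments of $W$ on $[t,\tau]$. Outside $\Omega_0$, a.s.\ either
$\varsigma>\tau$ or $\bar X_\tau>0$. In both cases the control is constant for
some time after $\tau$, so the whole path is a universal function of $W-W_t$.
It remains to identify the law on $\Omega_0$.

For $k\ge3$, let $\Theta_k^*\in\Lambda_k$ have block
$2-\lfloor X_\tau^{j_k}/\rho_k\rfloor$ and the same label as
$F_k(F_{k+1}(\Theta_{k+2},V_{k+1}),V_k)$. By Lemma \ref{chain}(c), this label
is uniform and independent of $\F_\tau$. It is also $\F_{t_k}$-measurable.
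Hence the triple
\[
Q_k=\big((W_s-W_t)_{t\le s\le\tau},\ \Theta_k^*,\
(W_s-W_{t_k})_{s\ge t_k}\big)
\]
has a universal law.

In this paragraph, all statements hold on $\Omega_0$ outside an event whose
probability tends to $0$ as $k\to\infty$. By (\ref{choice1}) and
(\ref{apriori}), $|\Theta_{k+1}-X^{j_k}_\tau|\le6\rho_{k+1}$. The distance
from $X_\tau^{j_k}=\pm X^2_\tau$ to $\rho_k\mathbb Z$ exceeds $6\rho_{k+1}$,
because $X_\tau^2$ is a nondegenerate Gaussian variable and
$\rho_{k+1}/\rho_k\to0$. Lemma \ref{step} at stages $k+1$ and $k$ therefore
gives $\Theta_k=\Theta_k^*$. At stages $k-1$ and $k-2$, it shows that
$\zeta_{k-1}$ and $\zeta_{k-2}$ are universal functions of $Q_k$. The two
coordinates of $X_{t_{k-2}}$ are $\zeta_{k-2}$ and $\zeta_{k-1}+N_{k-2}$. So
the path of $X$ on $[t_{k-2},T]$ is a universal function of $Q_k$.

It follows that, for fixed $l$, the law on $\Omega_0$ of
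\[
\big((W_s-W_t)_{t\le s\le\tau},\ (X_s,W_s-W_{t_l})_{s\ge t_l}\big)
\]
is a limit in total variation of universal laws, and hence is universal. Let
$l\to\infty$ and use the continuity of $X$ and $W$ at $\tau$. \hfill$\Box$

\begin{remark}
The data of Theorem \ref{main} are bounded and Lipschitz, as required for the
strongest results of \cite{Z}, and the H-J-B inequality has a smooth solution.
So neither smoothness of the data nor smoothness of the value function yields
the existence theorem asked for there. The two methods suggested in \cite{Z}
do succeed in the weak sense here, since the optimal state is a reflected
diffusion obtained by compactness. By (iii) and (iv), the space they produce
cannot be Brownian and, if separable, must depend on the initial point.
General arguments on a fixed basis should therefore use $\varepsilon$-optimal
controls. The theorem says nothing against existence for convex problems, and
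in our example an optimal control adapted to $W$ exists whenever $t>\tau$.
\end{remark}

\section{Example}
\label{sect:4}

In Theorem \ref{main}, the dependence of $f$ on $y$ serves to remove its
dependence on time. If the running cost may depend on time, the aggregator can
be prescribed.

\begin{example}
Let $f_0:\R\times\R^2\to\R$ be any Lipschitz function. With $u$ and $g$ as in
the proof of Theorem \ref{main}, put
\begin{gather*}
f(t,x,y,z)=f_0(y,z)+\ell(t,x),\qquad\Phi=u(T,\cdot),\\
\ell=g-u_t-\tfrac12\Delta u-f_0(u,Du).
\end{gather*}
Then $\ell$ is bounded and Lipschitz, and (\ref{identity}) holds. By Theorem
\ref{verif}, the value function and, for $t<\tau$, the optimal controls are
unchanged. So conclusions (i)--(v) of Theorem \ref{main} hold. Along an
optimal control, $Y_s=u(s,X_s)$, $Z_s=Du(s,X_s)$ and $M=0$.

This covers the linear aggregator $f_0=-ry+\mu\cdot z$ and the aggregator
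$f_0=c|z|$, $c>0$, of drift ambiguity. For $f_0=0$ it gives the classical
monotone follower problem of minimizing
\[
\mathbb{E}\Big[\int_t^T\ell(s,X_s)\dd s+\xi^1_T+\xi^2_T+\Phi(X_T)\Big],
\]
with $\ell$ and $\Phi$ in $C_b^\infty$.
\end{example}

\appendix

\section{The Reflected Process}

\paragraph{Proof of Lemma \ref{step}}
We first show that $P(\Omega_0)>0$. We have $P(\varsigma<\tau)>0$, and the
path of $X$ up to $\tau$ is a function of $W$. By the strong Markov property
of $W$, it suffices to treat $\bar x\ge-R$, for which $\varsigma=t$. With
$b_r=\bar W_\tau-\bar W_{\tau-r}$, formula (\ref{sk}) gives
\[
\bar X_\tau=\max\Big\{\bar x+b_{\tau-t},\
\max_{0\le r\le\tau-t}\big(b_r-r^{1/4}\big)\Big\}.
\]
The process $b/\sqrt2$ is a Brownian motion. By its H\"older continuity, there
is $r_1\in(0,\tau-t)$ such that $b_r\le\frac12r^{1/4}$ on $[0,r_1]$ with
positive probability. Given such a path, with positive probability $b$ stays
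below $r_1^{1/4}$ on $[r_1,\tau-t]$ and ends below $-\bar x$. Then
$\bar X_\tau=0$.

Now fix $k\ge1$, write $i=i_k$ and $j=j_k$, and let
\[
E_k=\{\omega_k<\lambda_{k+1}/8\}\cap\{\operatorname{osc}I_k'<\eta_k\}
\cap\{\operatorname{dist}(\zeta_{k+1}+N_k,D_k)>2\eta_k\}.
\]
Since $N_k$ is independent of $\mathscr G_{t_{k+1}}$, conditions
(\ref{choice1})--(\ref{choice3}) give $P(E_k^c\,|\,\mathscr G_\tau)\le3\rho_k$.

Work on $\Omega_0\cap E_k$ and put $\phi=\varphi_k(\zeta_{k+1}+N_k)$. As
$j=i_{k+1}$, we have $X^j_{t_k}=\zeta_{k+1}+N_k$. For $r\in I_k'$, the point
$X^j_r$ is within $\eta_k$ of this value. It thus lies in the same component
of $\R\setminus D_k$, at distance more than $\eta_k$ from $D_k$. Hence
$h_k(X_r^j)=X_r^j+\phi$, and on $I'_k$ the obstacle in (\ref{stage}) is
\[
c_r=\max\{-X^j_r,\ \phi-\kappa_k(r)\},\qquad\text{where}\quad
-X_r^j\le\phi-\rho_k .
\]
At $r_0=t_k-2\delta_k$, (\ref{apriori}) gives
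$\bar X_{r_0}\le6\rho_{k+1}\le\rho_k/2$. Therefore
$X^i_{r_0}=\bar X_{r_0}-X^j_{r_0}\le\phi-\rho_k/2$.

Apply (\ref{sk}) to $X^i$ on $I_k'$, with $s=t_k$. The terms coming from
$X^i_{r_0}$ and from $-X^j_r$ are at most $\phi-\rho_k/2+\eta_k$. The terms
coming from $\phi-\kappa_k(r)$ have maximum $\phi+m_k$, and $|m_k|<\eta_k$
because $\min_{I_k'}\kappa_k=0$. Since $2\eta_k<\rho_k/2$, we get
$\zeta_k=\phi+m_k$. Since $\phi\in\Lambda_k$ and $\eta_k<\lambda_k/2$, this
shows that on $\Omega_0\cap E_k$
\begin{equation}
\Theta_k=\varphi_k(\zeta_{k+1}+N_k),\qquad\zeta_k=\Theta_k+m_k,\qquad
|m_k|<\eta_k . \label{onestage}
\end{equation}

On $\Omega_0\cap E_k\cap E_{k+1}$, (\ref{onestage}) at stage $k+1$ gives
$|\zeta_{k+1}-\Theta_{k+1}|<\eta_{k+1}\le\eta_k$. So $\varphi_k$ has the same
value at $\zeta_{k+1}+N_k$ and at $\Theta_{k+1}+N_k$. As
$|N_k|\le\omega_k<\lambda_{k+1}/2$, that value is $F_k(\Theta_{k+1},V_k)$.
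Finally, $3\rho_k+3\rho_{k+1}\le4\rho_k$. \hfill$\Box$

\paragraph{Proof of Lemma \ref{exist}}
For $e=(t,x_2)\in\mathcal C$, put
$U^e=(x_2+W_\tau^2-W^2_t)\,(-1,1)\in\R^2$. For $z\in\R^2$ with $\bar z\ge0$,
let $S_k(z,W)$ be the position at $t_k$ of the path that starts from $z$ at
$t_{k+1}$ and is reflected according to (\ref{sk}) and (\ref{stage}). The map
$S_k$ is continuous, takes values in $\{\bar z\ge0\}$, and uses only the
increments of $W$ on $I_k$. On Wiener space define
\[
U_k^{e,n}=U^e\quad(k\ge n),\qquad
U_k^{e,n}=S_k(U_{k+1}^{e,n},W)\quad(1\le k<n).
\]
The argument for (\ref{apriori}), started at $t_n$, gives
\begin{equation}
|U_k^{e,n}-U^e|\le5\rho_k+2\omega_k . \label{tight}
\end{equation}
So the laws of $(W,(U^{e,n}_k)_{e,k})$ are tight on the Polish space
$C([0,T];\R^2)\times(\R^2)^{\mathcal C\times\mathbb N}$. Equip this space with
a subsequential limit law, and denote the coordinates by $(W,(U_k^e))$.

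The relations $\bar U_k^e\ge0$, $U_k^e=S_k(U^e_{k+1},W)$ and (\ref{tight}) are
closed conditions, so they hold a.s.\ in the limit. Also, for each $k$, the
increments of $W$ after $t_k$ remain independent of $(W_s)_{s\le t_k}$ and
$(U_l^e)_{l\ge k,\,e\in\mathcal C}$ taken together. Therefore $W$ is a
Brownian motion for the filtration
\[
\sigma(W_r:r\le s)\vee\sigma(U_l^e:t_l\le s,\ e\in\mathcal C),
\]
and hence for its usual augmentation. This is our basis, and it is separable.

Join the reflected paths that start from $U^e_{k+1}$ on $I_k$, $k\ge0$. This
gives an adapted continuous process $\hat X^e$ on $(\tau,T]$ such that
$\hat X^e-W$ has nondecreasing components. By (\ref{tight}) and this
monotonicity, $\hat X^e_s\to U^e$ as $s\downarrow\tau$.

Now let $(t,x_2)=e$, with $x_1$ arbitrary. Construct the reflecting control on
$[t,\tau]$ path by path. On $\Omega_0$ we have $X_\tau=U^e$, and we continue
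with $\hat X^e$. Outside $\Omega_0$, a.s.\ either $\varsigma>\tau$ or
$\bar X_\tau>0$. There the controls $\xi^{(n)}$ from the proof of Theorem
\ref{verif} coincide for all large $n$ and obey the reflecting rule, and we
continue with their limit. Since $\Omega_0\in\F_\tau$, the resulting control
is adapted and reflecting. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BB} R.F. Bass, K. Burdzy, Pathwise non-uniqueness for Brownian motion
in a quadrant with oblique reflection, arXiv:2405.06144.

\bibitem{BC} J.A. Bather, H. Chernoff, Sequential decisions in the control of
a spaceship, Proc. Fifth Berkeley Symp. Math. Statist. Probab. 3 (1967)
181--207.

\bibitem{BLRT} R. Buckdahn, B. Labed, C. Rainer, L. Tamer, Existence of an
optimal control for stochastic systems with nonlinear cost functional,
arXiv:0902.2693.

\bibitem{CL} G. Ceillier, C. Leuridan, Filtrations at the threshold of
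standardness, Probab. Theory Related Fields 158 (2014) 785--808.

\bibitem{CR} A.M.G. Cox, B.A. Robinson, SDEs with no strong solution arising
from a problem of stochastic control, Electron. J. Probab. 28 (2023);
arXiv:2205.02519.

\bibitem{DF} J. Dianetti, G. Ferrari, Multidimensional singular control and
related Skorokhod problem: sufficient conditions for the characterization of
optimal controls, Stochastic Process. Appl. 162 (2023) 547--592.

\bibitem{D} J.L. Doob, Stochastic processes depending on a continuous
parameter, Trans. Amer. Math. Soc. 42 (1937) 107--140.

\bibitem{DFST} L. Dubins, J. Feldman, M. Smorodinsky, B. Tsirelson, Decreasing
sequences of $\sigma$-fields and a measure change for Brownian motion, Ann.
Probab. 24 (1996) 882--904.

\bibitem{EPQ} N. El Karoui, S. Peng, M.C. Quenez, Backward stochastic
differential equations in finance, Math. Finance 7 (1997) 1--71.

\bibitem{ES1} M. \'Emery, W. Schachermayer, A remark on Tsirelson's stochastic
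differential equation, S\'eminaire de Probabilit\'es XXXIII, Springer, 1999,
291--303.

\bibitem{ES2} M. \'Emery, W. Schachermayer, On Vershik's standardness
criterion and Tsirelson's notion of cosiness, S\'eminaire de Probabilit\'es
XXXV, Springer, 2001, 265--305.

\bibitem{HS} U.G. Haussmann, W. Suo, Singular optimal stochastic controls I:
Existence, SIAM J. Control Optim. 33 (1995) 916--936.

\bibitem{KS1} I. Karatzas, S.E. Shreve, Connections between optimal stopping
and singular stochastic control I. Monotone follower problems, SIAM J. Control
Optim. 22 (1984) 856--877.

\bibitem{KS2} I. Karatzas, S.E. Shreve, Brownian Motion and Stochastic
Calculus, 2nd ed., Springer, 1991.

\bibitem{KP} T. Kruse, A. Popier, BSDEs with monotone generator driven by
Brownian and Poisson noises in a general filtration, Stochastics 88 (2016)
491--539.

\bibitem{LZ} J. Li, G. \v{Z}itkovi\'{c}, Existence, characterization, and
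approximation in the generalized monotone-follower problem, SIAM J. Control
Optim. 55 (2017) 94--118.

\bibitem{SS} H.M. Soner, S.E. Shreve, Regularity of the value function for a
two-dimensional singular stochastic control problem, SIAM J. Control Optim. 27
(1989) 876--907.

\bibitem{T} B. Tsirelson, Triple points: from non-Brownian filtrations to
harmonic measures, Geom. Funct. Anal. 7 (1997) 1096--1142.

\bibitem{W} B. Wang, Singular control of stochastic linear systems with
recursive utility, Systems Control Lett. 51 (2004) 105--122.

\bibitem{WZ} H. Wang, J. Zhang, Forward backward SDEs in weak formulation,
arXiv:1712.08982.

\bibitem{Z} L. Zhang, Singular optimal controls of stochastic recursive
systems and Hamilton-Jacobi-Bellman inequality, J. Differential Equations 266
(2019); arXiv:1811.01311.

\end{thebibliography}

\end{document}
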